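# Stable ResNet Is Universal: A Lattice Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou et al. (2021) showed that a ReLU ResNet with branches scaled by $1/\sqrt L$ has a universal covariance kernel in the limit of infinite width and depth. We give a short, self-contained proof. If the kernel can approximate a function $h$ at some depth, then it can approximate $\max(h,0)$ at every greater depth. Maxima and minima of affine functions are therefore within reach, and these are dense. The same argument identifies the approximable functions, on any compact set avoiding the origin, when the network has no bias.

## 1 INTRODUCTION

A randomly initialized Neural Network of infinite width is a Gaussian Process (GP), and its covariance kernel determines which functions it can approximate (Neal, 1996; Lee et al., 2018). For many architectures this kernel degenerates as the depth $L$ grows. Hayou et al. (2021) avoid this by scaling the branches of a ResNet, and call the result a Stable ResNet. With the uniform scaling $1/\sqrt L$, the kernel converges to the solution $q_t$ of a differential equation, which also arises when width and depth diverge together (Hayou and Yang, 2023). The main theorem of Hayou et al. (2021) states that, in the presence of a bias, $q_t$ is universal on every compact set for every $t>0$.

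Their proof, the only one we know of, reduces the theorem to the universality of a one-layer kernel. It determines the sign of every Taylor coefficient of the ReLU correlation function, uses the Schur product theorem, and builds a feature map from an algebra of rational functions. It then applies the universality criteria of Micchelli et al. (2006) and Sriperumbudur et al. (2011), and expands the integral operator of $q_t$ at $t=0$ for every finite measure. The bias-free case on the sphere needs a separate argument, with a second-order expansion and spherical harmonics.

Other treatments of one-layer ReLU kernels rely on harmonic analysis (Bach, 2017; Anand et al., 2026), or on duality together with the universal approximation theorem (Sun et al., 2018). Substituting one of them would move the difficulty into the cited result. It would also miss the bias-free case, where the one-layer kernel is not universal on the sphere.

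In this paper we use the depth instead, and need no one-layer universality theorem. Every interval $(s,t)$ contains infinitely many layers, so there is always room to apply one more ReLU. A shift of a Gaussian variable makes this precise, and the proof ends with the fact that an affine function can take any two values at two distinct points. No power series, Schur products, integral operators, duality or universality criteria are involved. Sections 2 and 3 contain the statements. The Appendix proves all of them, including the existence of $q_t$ and the classical approximation lemma that we use.

## 2 RESNET

### 2.1 Setup and notation

Fix $\sigma_w>0$ and $\sigma_b\ge0$, and let $\phi(u)=\max(u,0)$. The uniformly scaled ResNet of width $N$ is

$$y_0(x)=W_0x+B_0,\qquad y_l(x)=y_{l-1}(x)+\tfrac1{\sqrt L}\big(W_l\,\phi(y_{l-1}(x))+B_l\big),\quad 1\le l\le L .$$

Its parameters are independent centred Gaussians. The biases have variance $\sigma_b^2$, the entries of $W_0$ have variance $\sigma_w^2/d$, and the other weights have variance $\sigma_w^2/N$.

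Throughout, $K\subset\mathbb R^d$ is a non-empty compact set, with $0\notin K$ if $\sigma_b=0$. The space $C(K)$ carries the uniform norm.

**Definition 1 (Kernel).** A kernel on $K$ is a continuous symmetric function $Q:K^2\to\mathbb R$ all of whose Gram matrices $(Q(x_i,x_j))_{i,j}$ are positive semidefinite.

### 2.2 The Gaussian Process of a residual branch

For each kernel $Q$ there is a centred Gaussian family $(Y(x))_{x\in K}$ with covariance $Q$, written $Y\sim\mathcal{GP}(0,Q)$. We need no regularity of its sample paths. For $\gamma\in[-1,1]$ let

$$\hat f(\gamma)=\gamma+\tfrac1\pi\big(\sqrt{1-\gamma^2}-\gamma\arccos\gamma\big).$$

Then $\hat f(1)=1$, and $\hat f$ is 1-Lipschitz because $\hat f'(\gamma)=1-\frac1\pi\arccos\gamma$. When $Q$ has positive diagonal, set

$$\Psi(Q)=\sigma_b^2+\tfrac{\sigma_w^2}{2}\,R\,\hat f(Q/R),\qquad R(x,x')=\sqrt{Q(x,x)\,Q(x',x')}. \tag{1}$$

By the formula of Cho and Saul (2009), which we verify in Appendix A1, this is the covariance of an infinitely wide residual branch:

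$$\Psi(Q)(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E\big[\phi(Y(x))\,\phi(Y(x'))\big],\qquad Y\sim\mathcal{GP}(0,Q). \tag{2}$$

Hence $\Psi(Q)$ is a kernel: it is continuous by (1) and positive semidefinite by (2).

### 2.3 Universal kernels and lattices

**Definition 2 (Universal Kernel).** A kernel $Q$ is universal on $K$ if its Reproducing Kernel Hilbert Space $\mathcal H_Q$ is dense in $C(K)$.

We work with the uniform closure

$$V(Q)=\overline{\operatorname{Span}}\,\{Q(\cdot,z):z\in K\}\subseteq C(K).$$

The span is a dense subspace of $\mathcal H_Q$, and convergence in $\mathcal H_Q$ implies uniform convergence. So $V(Q)$ is also the uniform closure of $\mathcal H_Q$, and universality means $V(Q)=C(K)$.

The first lemma is a weak form of two standard facts (Aronszajn, 1950).

**Lemma 1 (Features and sums).**

1. *If a kernel has the form $Q(x,x')=\mathbb E[U(x)U(x')]$, then $x\mapsto\mathbb E[U(x)\xi]$ lies in $V(Q)$ for every square-integrable $\xi$.*
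2. *If $P$ and $P'$ are kernels, then $V(P)\subseteq V(P+P')$.*

The next lemma is the key step. Its proof uses the Gaussian shift of Cameron and Martin (1944), in its elementary finite-dimensional form.

**Lemma 2 (One more ReLU).** *Let $Q$ be a kernel with positive diagonal. If $h\in V(Q)$, then $\phi(h)\in V(\Psi(Q))$.*

A linear subspace of $C(K)$ that is stable under $h\mapsto\phi(h)$ is called a *vector lattice*. In such a space, approximation reduces to interpolation at two points. This classical fact (Stone, 1948) is often associated with Kakutani and Krein. A version of it was applied to finite Lipschitz networks by Anil et al. (2019).

**Lemma 3 (Two points suffice).** *Let $\mathcal V\subseteq C(K)$ be a vector lattice and $g\in C(K)$. If for all $x,z\in K$ some element of $\mathcal V$ agrees with $g$ at $x$ and $z$, then $g\in\overline{\mathcal V}$.*

## 3 UNIFORM SCALING

### 3.1 The continuous-depth kernel

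At infinite width, the covariance of $y_l$ satisfies $Q_l=Q_{l-1}+\frac1L\Psi(Q_{l-1})$. The theorem concerns the continuous version of this recursion, in which $t\in[0,1]$ replaces $l/L$:

$$\dot q_t=\Psi(q_t),\qquad q_0(x,x')=\sigma_b^2+\sigma_w^2\,\frac{x\cdot x'}{d}. \tag{3}$$

This is the Cauchy problem of Hayou et al. (2021), who write $R\hat f(q/R)$ as $(1+f(c)/c)\,q$, with $c=q/R$ and $f(c)=\hat f(c)-c$. They also establish the following properties, which we obtain from a single Picard iteration.

**Lemma 4 (The flow of kernels).** *Problem (3) has a unique solution on $[0,1]$, and $t\mapsto q_t$ is $C^1$ with values in $C(K^2)$. Each $q_t$ is a kernel with positive diagonal, and $q_u-q_s$ is a kernel whenever $s\le u$.*

### 3.2 Universality at every positive depth

**Proposition 1 (Lattice property).** *For $t\in(0,1]$, the set $\mathcal V_t=\bigcup_{0\le s<t}V(q_s)$ is a vector lattice contained in $V(q_t)$.*

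The proof, given in Appendix A2, is the following chain for $s<u<t$:

$$h\in V(q_s)\quad\Longrightarrow\quad\phi(h)\in V(\dot q_s)\subseteq V(q_u).$$

The implication is Lemma 2, and the inclusion is Lemma 1 applied to difference quotients. When $\sigma_b>0$, the space $V(q_0)$ contains the affine functions, so Lemma 3 gives the main result.

**Theorem 1 (Universality of $q_t$; Hayou et al., 2021, Theorem 1).** *If $\sigma_b>0$, then $q_t$ is a universal kernel on $K$, for every compact $K\subset\mathbb R^d$ and every $t\in(0,1]$.*

Without bias, only the two-point interpolation changes. Call $g\in C(K)$ *homogeneous* if $g(\alpha x)=\alpha g(x)$ whenever $\alpha>0$ and $x,\alpha x\in K$.

**Proposition 2 (Zero bias).** *Let $\sigma_b=0$ and $t\in(0,1]$. Then $V(q_t)$ is the space of homogeneous functions in $C(K)$. In particular, $q_t$ is universal on $K$ if and only if every ray from the origin meets $K$ at most once.*

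For $K=\mathbb S^{d-1}$, this recovers Proposition 6 of Hayou et al. (2021). A related condition, pairwise non-proportional inputs, appears in the positivity theorem of Carvalho et al. (2024) for bias-free networks on finite sets.

## 4 CONCLUSION

The universality of the uniformly scaled ResNet follows from two features of its architecture. Skip connections preserve every function that can already be approximated, and residual branches add its positive part. At infinite depth this step can be repeated any number of times before any $t>0$, which produces a vector lattice with or without bias. Like the original proof, the argument is qualitative and gives no rate of approximation.

# Appendix

## A0 Classical preliminaries

### Proof of Lemma 1

(1) Projecting $\xi$ orthogonally onto the closed span of $\{U(z):z\in K\}$ in $L^2$ does not change the function. We may therefore assume that $\xi$ is the $L^2$ limit of finite linear combinations $\xi_n$ of the $U(z)$. Each function $x\mapsto\mathbb E[U(x)\xi_n]$ is a linear combination of the $Q(\cdot,z)$, and

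$$\big|\mathbb E[U(x)(\xi-\xi_n)]\big|\le\sqrt{Q(x,x)}\,\|\xi-\xi_n\|_{L^2}\to0$$

uniformly on $K$.

(2) Take independent $Y\sim\mathcal{GP}(0,P)$ and $Y'\sim\mathcal{GP}(0,P')$. Part (1), with $U=Y+Y'$ and $\xi=Y(z)$, gives $P(\cdot,z)\in V(P+P')$ for every $z\in K$. ∎

### Proof of Lemma 3

The space $\mathcal V$ is stable under $\max(h,k)=k+\phi(h-k)$ and $\min(h,k)=h-\phi(h-k)$. Fix $\varepsilon>0$, and let $h_{x,z}\in\mathcal V$ agree with $g$ at $x$ and $z$.

For fixed $x$, the open sets $\{h_{x,z}<g+\varepsilon\}$, $z\in K$, cover $K$. The minimum over a finite subcover is a function $h_x\in\mathcal V$ with $h_x<g+\varepsilon$ on $K$ and $h_x(x)=g(x)$. The open sets $\{h_x>g-\varepsilon\}$, $x\in K$, then cover $K$. The maximum over a finite subcover lies in $\mathcal V$ and is within $\varepsilon$ of $g$. ∎

## A1 Residual branches and Gaussian Processes

### Proof of formula (2)

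By positive homogeneity of $\phi$, we may assume that $Y(x)$ and $Y(x')$ have variance 1 and correlation $\cos\theta$, with $\theta\in[0,\pi]$. They then have the joint law of $(\rho\cos\omega,\ \rho\cos(\omega-\theta))$, where $(\rho,\omega)$ are the polar coordinates of a standard Gaussian vector in the plane. Since $\mathbb E\rho^2=2$,

$$\mathbb E[\phi(Y(x))\phi(Y(x'))]=\frac1\pi\int_{\theta-\pi/2}^{\pi/2}\cos\omega\,\cos(\omega-\theta)\,d\omega=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}=\frac{\hat f(\cos\theta)}2 .\qquad∎$$

### Proof of Lemma 2

Since $\phi$ is 1-Lipschitz and $V(\Psi(Q))$ is closed, it suffices to treat a finite sum $h=\sum_i a_iQ(\cdot,z_i)$. Let $Y\sim\mathcal{GP}(0,Q)$ and $Z=\sum_i a_iY(z_i)$, so that $h(x)=\mathbb E[Y(x)Z]$. For $n\ge1$ define

$$\xi_n=\frac{e^{nZ}}{\mathbb E[e^{nZ}]},\qquad h_n(x)=\frac1n\,\mathbb E\big[\phi(Y(x))\,\xi_n\big].$$

The variable $\xi_n$ is square integrable, so (2) and Lemma 1 give $h_n\in V(\Psi(Q)-\sigma_b^2)\subseteq V(\Psi(Q))$.

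Reweighting by the density $\xi_n$ shifts the law of $Y(x)$ by $nh(x)$. Indeed, $(Y(x),Z)$ is a centred Gaussian vector, so for all real $\tau$,

$$\mathbb E\big[e^{\tau Y(x)}\xi_n\big]=\exp\big(\tau nh(x)+\tfrac12\tau^2Q(x,x)\big).$$

Consequently,

$$h_n(x)=\tfrac1n\,\mathbb E\big[\phi\big(Y(x)+nh(x)\big)\big]=\mathbb E\big[\phi\big(h(x)+\tfrac1nY(x)\big)\big].$$

It follows that $|h_n(x)-\phi(h(x))|\le\frac1n\sqrt{Q(x,x)}$. Thus $h_n\to\phi(h)$ uniformly, and $\phi(h)\in V(\Psi(Q))$. ∎

## A2 The uniformly scaled ResNet

### Proof of Lemma 4

Let $a=\sigma_w^2/2$. As in Hayou et al. (2021), we first solve (3) on the diagonal, where it reads $\dot v_t=\sigma_b^2+av_t$. This gives

$$v_t(x)=e^{at}q_0(x,x)+\tfrac{\sigma_b^2}{a}(e^{at}-1)>0 .$$

Put $r_t(x,x')=\sqrt{v_t(x)v_t(x')}$. At each pair $(x,x')$, problem (3) becomes the scalar equation

$$\dot q_t=\sigma_b^2+a\,r_t\,\hat f(q_t/r_t). \tag{A1}$$

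The right-hand side is $a$-Lipschitz in $q_t$ on its domain $[-r_t,r_t]$, so there is at most one solution, by Grönwall's inequality.

Let $\mathcal X$ be the set of continuous functions $p$ on $[0,1]\times K^2$ such that each $p_t$ is a kernel with diagonal $v_t$. It contains $r$ and is closed under uniform limits. Hence it is complete for the norm $\|p\|=\sup_te^{-2at}\|p_t\|_\infty$. For $p\in\mathcal X$ define

$$(\Gamma p)_t=q_0+\int_0^t\Psi(p_s)\,ds .$$

The integrand is jointly continuous in $(s,x,x')$, and for each $s$ it is a kernel with diagonal $\dot v_s$. So $\Gamma$ maps $\mathcal X$ into itself. The Lipschitz bound gives

$$\|(\Gamma p-\Gamma p')_t\|_\infty\le a\,\|p-p'\|\int_0^te^{2as}\,ds\le\tfrac12e^{2at}\,\|p-p'\| .$$

Thus $\Gamma$ is a contraction, and its fixed point $q\in\mathcal X$ solves (3). The function $\Psi(q_s)(x,x')$ is uniformly continuous on $[0,1]\times K^2$, so $t\mapsto q_t$ is $C^1$ with values in $C(K^2)$. Finally, $q_u-q_s=\int_s^u\Psi(q_\tau)\,d\tau$ is a kernel for $s\le u$. ∎

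### Proof of Proposition 1

By Lemmas 4 and 1(2), the spaces $V(q_s)$ increase with $s$. Hence $\mathcal V_t$ is a linear subspace of $V(q_t)$.

Let $h\in V(q_s)$ with $s<t$, and choose $u\in(s,t)$. For $0<\delta<u-s$,

$$q_u=q_s+(q_{s+\delta}-q_s)+(q_u-q_{s+\delta})$$

is a sum of three kernels. Lemma 1(2) gives $\frac1\delta(q_{s+\delta}-q_s)(\cdot,z)\in V(q_u)$ for all $z\in K$. These functions converge uniformly to $\Psi(q_s)(\cdot,z)$ as $\delta\to0$, so $V(\Psi(q_s))\subseteq V(q_u)$. By Lemma 2, $\phi(h)\in V(q_u)\subseteq\mathcal V_t$. ∎

### Proof of Theorem 1

The kernel $q_0$ is the covariance of $U(x)=\sigma_bG_0+\frac{\sigma_w}{\sqrt d}\sum_{i=1}^dx_iG_i$, where the $G_i$ are independent standard Gaussians. By Lemma 1(1) with $\xi=G_i$, the space $V(q_0)\subseteq\mathcal V_t$ contains the coordinate functions and the constant $\sigma_b$. As $\sigma_b>0$, it contains all affine functions.

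Any $g\in C(K)$ agrees with an affine function at any two given points. Proposition 1 and Lemma 3 therefore give $g\in\overline{\mathcal V_t}\subseteq V(q_t)$. ∎

### Proof of Proposition 2

As in the previous proof, $\mathcal V_t$ contains the linear functions. Let $g\in C(K)$ be homogeneous and let $x,z\in K$.

- If $x$ and $z$ are linearly independent, or lie on the same ray, a linear function agrees with $g$ at both points.
- If they lie on opposite rays, a linear combination of $w\mapsto\phi(x\cdot w)$ and $w\mapsto\phi(-x\cdot w)$ does so, and it belongs to $\mathcal V_t$ by Proposition 1.

Lemma 3 now gives $g\in V(q_t)$.

Conversely, let $x,\alpha x,z\in K$ with $\alpha>0$. Since $\sigma_b=0$, we have $r_s(\alpha x,z)=\alpha\,r_s(x,z)$. Hence $s\mapsto q_s(\alpha x,z)/\alpha$ and $s\mapsto q_s(x,z)$ solve the same equation (A1) with the same initial value, and they coincide. So every $q_t(\cdot,z)$ is homogeneous, and so is every element of $V(q_t)$.

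If no ray meets $K$ twice, every continuous function is homogeneous. Otherwise the constant function 1 is not. This proves the last assertion. ∎
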